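# The Query Complexity of Range Restricted Horn Expressions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider exact learning of range restricted Horn expressions whose clauses have at most $k$ distinct terms and $v$ variables. Khardon's algorithm for learning them from interpretations is exponential in $k$ and uses hypotheses outside the class. For learning from entailment, Arias and Khardon reduced the dependence to $k^{O(v)}$.

We show that, at fixed arity, the class is properly learnable in both models with polynomially many equivalence queries, and with queries of total size $\min\{v,\log k\}^{O(v)}$ times a polynomial. A lower bound of $(\log k)^{\Omega(v)}$, valid for $(\log v)^5\le\log k\le v$, matches this up to the constant in the exponent. These results place no limit on computation. We also give a proper algorithm for learning from interpretations whose running time is exponential only in $v$ and the arity.

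## 1 Introduction

This paper concerns the cost of identifying a first order Horn expression from equivalence and membership queries [Ang88]. Propositional Horn expressions can be learned in polynomial time, whether the examples are interpretations [AFP92] or clauses [FP93]. Khardon [Kha99] lifted these results to function free expressions, at a cost exponential in the number of variables. In [Kha98] he allowed function symbols in *range restricted* clauses, where the consequent uses only terms found in the antecedent. The main theorem there (Theorem 3.6) learns an expression with $m$ clauses from interpretations, with complexity polynomial in $m$ and the number of symbols, and exponential in the arity $r$ and the number $k$ of terms in a clause. Its hypotheses use additional predicates or equality. Learning from interpretations with range restricted hypotheses was left open.

The closest later work is that of Arias and Khardon [AK00, AK02]. They learn from entailment, for range restricted and more generally for closed expressions, with bounds that are exponential only in $r$ and in the number $v$ of variables in a clause. Their bounds contain a factor $k^v$, already for equivalence queries. Algorithms of this kind can make exponentially many queries [AK06], and the dependence on $v$ is listed as an open problem in [KLOW18].

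We first show that range restricted expressions can be learned from interpretations, using range restricted hypotheses, in time exponential only in $v$ and $r$ (Theorem 3.4). This settles the question left in [Kha98] and takes $k$ out of the exponent.

Our main result (Theorem 4.6 and Corollary 5.2) improves on $k^v$ in both models. The total size of all queries is bounded by $\min\{v,r\log k\}^{O(v)}$ times a polynomial whose degree depends only on $r$. The number of equivalence queries has no exponential dependence on $v$. If large hypotheses are allowed, neither does the number of membership queries. This learner is given $m,k,v$ and is not computationally efficient.

Finally, we prove that some fixed signature requires queries of total size $(\log k)^{\Omega(v)}$ whenever $(\log v)^5\le\log k\le v$ (Theorem 6.5). So in this range the logarithm in the upper bound is the correct dependence on $k$.

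The main result combines halving [Lit88] with a certificate argument in the manner of [Heg95, HPRW96]. Intersections of examples give certificates for propositional Horn expressions [AFKS06]. Their first order analogue is the direct product, used in learning by [Kha99, tCDK13] among others. With recursive clauses, however, a product of two negative examples may be negative merely because it contains a copy of one of them. The main new step is to exclude such copies by colouring a few variables.

## 2 Preliminaries

### 2.1 First Order Horn Expressions

A signature $\mathcal S=(P,F)$ consists of finitely many predicates and function symbols of arity at most $r$, where $r\ge1$. Constants have arity 0, and $|\mathcal S|=|P|+|F|$. A definite clause $C$ has the form $ant(C)\to cons(C)$, with a set of atoms on the left and one atom on the right. Its variables are universally quantified. We write $terms(\cdot)$ for the set of terms, including subterms, of a clause or set of atoms.

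**Definition 2.1** *A definite clause $C$ is range restricted if $terms(C)=terms(ant(C))$. The class $\mathcal H(\mathcal S)$ consists of the finite conjunctions of such clauses.*

The target $T\in\mathcal H(\mathcal S)$ has at most $m$ clauses, each with at most $k$ terms and $v$ variables. We assume $k\ge2$ and $1\le v\le k$. Put $N=|P|k^r$, which bounds the number of atoms over $k$ terms. Each clause is stored with its common subterms shared, and sizes refer to this representation. Logarithms are to base 2.

### 2.2 Examples

Examples are finite interpretations, but it is convenient to work with partial ones. A *partial interpretation* has a finite set of objects, a set of true atoms over them, and a set of *entries* $f(a_1,\dots,a_l)=a$, at most one for each left hand side. Following [Kha98], its *completion* adds an object $*$, which occurs in no true atom and is the value of every undefined application.

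A *homomorphism* is a map of objects that preserves entries and true atoms. It is *strong* if it also preserves false atoms. A *part* of $J$ is obtained by deleting entries and objects, where deleting an object removes the entries and atoms that mention it. An *immediate part* results from one deletion. The *product* $J\times J'$ has pairs as objects, and has an entry or a true atom when both coordinates do.

A *diagram* $(U,A)$ consists of a finite set $U$ of terms, closed under subterms, and a set $A$ of atoms over $U$. We view it as a partial interpretation with objects $U$, true atoms $A$, and one entry for each non-variable term. Up to isomorphism, diagrams are the partial interpretations in which

- each object is the value of at most one entry, and
- the graph leading from the arguments of entries to their values is acyclic.

Hence parts and products of diagrams are diagrams. A homomorphism between diagrams acts as a substitution. A *renaming* from $U$ to $U'$ is a bijection of variables that maps $U$ onto $U'$.

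### 2.3 Semantics

A *violation* of $C$ in $J$ is an assignment $\theta$ under which all terms of $C$ are defined, the antecedent is true and the consequent is false. We write $J\models T$ if no clause of $T$ has a violation in $J$. For interpretations this is the usual notion. A violation is *tight* if evaluating $terms(C)$ uses every object and every entry of $J$. We call $J$ *minimal* for $T$ if $J\not\models T$ but all immediate parts of $J$ satisfy $T$.

**Lemma 2.2** *Let $T\in\mathcal H(\mathcal S)$ have at most $k$ terms and $v$ variables per clause, and let $C$ be range restricted.*

1. *$J\models T$ if and only if the completion of $J$ satisfies $T$.*
2. *If $J$ has a strong homomorphism to $J'$ and $J'\models T$, then $J\models T$. This applies in particular to parts of $J'$.*
3. *If $J$ is minimal, every violation of a clause of $T$ in $J$ is tight, and $J$ has at most $k$ objects. A minimal diagram $(U,A)$ has at most $v$ variables, and $U=terms(A)$.*
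4. *A violation of $C$ in $J\times J'$ projects to a violation in at least one factor. Violations of $C$ in both factors combine to a violation in the product.*
5. *Let $\theta$ be a violation of $C$ in a diagram $(U,A)$. Then $A\to cons(C)\theta$ is range restricted and holds in every partial interpretation satisfying $C$.*

**Proof:** For (1), a term with a subterm of value $*$ has value $*$. Every term of a clause occurs in its antecedent, so a violation in the completion never uses $*$. For (2), strong homomorphisms carry violations to violations.

For (3), a violation survives the deletion of an object or entry that it does not use. So every object is the value of a term of the antecedent. In a diagram, a variable can only be the value of a variable.

For (4), terms are evaluated coordinatewise, and an atom is false exactly when it is false in some coordinate. For (5), the terms of $cons(C)\theta$ occur in $ant(C)\theta\subseteq A$, and composing $\theta$ with a violation of the new clause gives a violation of $C$. ■

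### 2.4 The Learning Model

A membership query asks whether an interpretation satisfies $T$. By Lemma 2.2(1) we may also ask this of partial interpretations. An equivalence query presents a hypothesis $H$. The answer is "yes" if $H$ is equivalent to $T$. Otherwise it is a counter example, which is *positive* if it satisfies only $T$ and *negative* if it satisfies only $H$. The learner succeeds when it obtains the answer "yes". We denote by $n$ the largest number of objects in a counter example received so far.

## 3 Learning from Interpretations

An interpretation can give one value to different terms, and a range restricted clause cannot express this. We therefore first unfold negative examples into diagrams. Alternating unfolding with minimisation is a technique from the learning of description logic ontologies [KOW16].

**Lemma 3.1** *Given a partial interpretation $I\not\models T$ with $n$ objects, one can find a minimal diagram with a strong homomorphism to $I$. This takes $n+O((|F|+1)k^{r+1})$ membership queries and time polynomial in $|\mathcal S|$ and $(k+n)^r$.*

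**Proof:** To *minimise* a negative example, try to delete each object and then each entry, keeping a deletion if the example stays negative. One pass suffices by Lemma 2.2(2). After the objects have been tried, every violation uses all remaining objects, so at most $k$ objects and $|F|k^r$ entries are left. Begin by minimising $I$, and call the result $J$. If it is a diagram we are done.

Next we remove cycles. Let $J_d$ have the objects $(a,i)$, for $a$ in $J$ and $0\le i\le d$. An atom is true if its projection to $J$ is true. A constant with value $a$ gets the value $(a,0)$. Any other entry $f(a_1,\dots,a_l)=a$ gives the entries
$$f((a_1,i_1),\dots,(a_l,i_l))=(a,1+\max_j i_j)\qquad(i_1,\dots,i_l<d).$$
Then $J_d$ is acyclic and the projection is a strong homomorphism. Terms of $T$ have depth less than $k$, so a violation $\theta$ in $J$ lifts to the violation $x\mapsto(x\theta,0)$ in $J_{k-1}$. Try $d=0,1,\dots$ until $J_d$ is negative, and minimise it.

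Now let $J$ be minimal and acyclic, and suppose that an object $a$ is the value of two entries $e,e'$. Form $J^+$ by adding an object $a'$. Let $g$ map $a'$ to $a$ and fix all other objects. An atom is true in $J^+$ if its image under $g$ is true in $J$. An application is defined in $J^+$ if its image is defined in $J$. Its value is $a'$ if the entry used in $J$ is $e$, and is the value in $J$ otherwise.

The map $g$ is a strong homomorphism, so $J^+$ is acyclic. A violation in $J$ is also one in $J^+$, since by induction each of its terms is defined and projects to its old value. Minimise $J^+$ to obtain $J'$. A violation in $J'$ projects to a violation in $J$, which is tight. Hence $J'$ contains a preimage of every object of $J$, and also of $e$ and $e'$. It therefore contains both $a'$ and $a$, and has one more object than $J$.

Minimal examples have at most $k$ objects, so after at most $k$ such steps we have a diagram. Strong homomorphisms compose, and the bounds follow by adding the costs of the minimisations. ■

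Call $C\theta$ a *tight instance* of $T$ if $C$ is a clause of $T$ and $\theta$ is a tight violation of $C$ in some diagram. The following count corresponds to the factor $k^v$ in [AK02].

**Lemma 3.2** *Up to renaming, $T$ has at most $mk^v$ tight instances.*

**Proof:** Give each variable $x$ of $C$ a code $c(x)\in terms(C)$ with $c(x)\theta=x\theta$. If $x\theta$ is not a variable, choose a non-variable term, which exists by tightness. Otherwise choose the first variable with this value. There are at most $k^v$ codings.

Suppose $\theta$ and $\theta'$ have the same coding. After renaming, they agree on the variables that are sent to variables. We show $u\theta=u\theta'$ for all $u\in terms(C)$, by induction on the depth of $u\theta$. For a non-variable $u$, apply the hypothesis to its arguments. For a variable $x$ with a non-variable value, it then follows that $x\theta=c(x)\theta=c(x)\theta'=x\theta'$. ■

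**The First Algorithm:** We follow the scheme of [AFP92, Kha99]. Keep a list of diagrams $J_i=(U_i,A_i)$, initially empty. Whenever $J_i$ is created or changed, let $B_i$ be the set of all atoms over $U_i$ outside $A_i$. The hypothesis $H$ consists of the clauses $A_i\to b$ with $b\in B_i$.

On a positive counter example, remove from the sets $B_i$ the consequents of all clauses that it violates.

On a negative counter example, compute a minimal diagram $(U,A)$ by Lemma 3.1. It satisfies $H$ by Lemma 2.2(2). Say that $i$ *qualifies* if some renaming $\gamma$ from $U$ to $U_i$ has
$$A_i\not\subseteq A\gamma\qquad\text{and}\qquad(U_i,A_i\cap A\gamma)\not\models T.$$
For the least qualifying $i$, replace $A_i$ by $A_i\cap A\gamma$. If no index qualifies, append $(U,A)$ to the list.

**Lemma 3.3** *All diagrams in the list are minimal, and there are at most $mk^v$ of them.*

**Proof:** A violation in $(U_i,A_i\cap A\gamma)$ is a violation in $(U_i,A_i)$ or in $(U_i,A\gamma)$, and so is tight. This proves minimality. We next prove the following invariant.

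> If $j<i$, $\theta$ is a violation of $C\in T$ in $J_i$, and $\gamma$ is a renaming from $U_i$ to $U_j$, then $ant(C)\theta\gamma\not\subseteq A_j$.

Consider a violation $\theta$ of $C\in T$ in the new diagram $(U,A)$, and a renaming $\gamma$ from $U$ to $U_j$ with $ant(C)\theta\gamma\subseteq A_j$. We claim that $j$ qualifies. Certainly $\theta\gamma$ is a violation in $(U_j,A_j\cap A\gamma)$. Suppose $A_j\subseteq A\gamma$. Then $b=cons(C)\theta\gamma$ was put into $B_j$, and by Lemma 2.2(5) it was never removed. But $\gamma^{-1}$ violates $A_j\to b$ in $(U,A)$, which satisfies $H$. This proves the claim.

By the claim, appending preserves the invariant. Shrinking $A_i$ does no harm to pairs in which $i$ is the smaller index. For $j<i$, a violation in the new $J_i$ is a violation in the old $J_i$ or in a renaming of $(U,A)$. The invariant covers the first case. The claim covers the second, because $j$ did not qualify.

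Choose a violation in each $J_i$. By the invariant, no two of the resulting tight instances are renamings of each other. Now apply Lemma 3.2. ■

**Theorem 3.4** *The class $\mathcal H(\mathcal S)$ is learnable from interpretations, using equivalence and membership queries and hypotheses in $\mathcal H(\mathcal S)$, in time polynomial in $m$, $|\mathcal S|$ and $(k+n)^{v+r}$. The learner need not know $m$, $k$ or $v$.*

**Proof:** By Lemmas 3.3 and 2.2(3), the clauses of $H$ are range restricted and have at most $k$ terms and $v$ variables. Each position of the list is set at most $N$ times, and each setting allows at most $N$ removals from $B_i$. Every counter example causes a setting or a removal, so there are at most $mk^vN(N+1)$ counter examples. Besides using Lemma 3.1, a round tries at most $v!\le k^v$ renamings per diagram and $n^v$ assignments per clause. ■

## 4 Reducing the Query Complexity

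In this section the learner is given $m,k,v$. Let $\mathcal T$ be the set of expressions within these bounds, written in the variables $x_1,\dots,x_v$. A clause is described by its list of terms, a set of atoms and a consequent, so
$$\log|\mathcal T|=O\big(m\,(N+kr\log(k|\mathcal S|))\big).$$
Let $\mathcal D$ be the finite set of diagrams with at most $k^2$ terms, where isomorphic diagrams are identified.

A nonempty set $V\subseteq\mathcal T$ is *$\Gamma$-settled* if, for each $J\in\mathcal D$, fewer than $|V|/\Gamma$ members of $V$ disagree with the majority on $J$. Call $J$ *accepted* if it satisfies the majority of the members, and *rejected* otherwise. The union bound gives:

> $(*)$ For any $\Gamma$ or fewer diagrams in $\mathcal D$, some $T'\in V$ agrees with the majority on all of them.

Fix a $\Gamma$-settled set $V$, with $\Gamma\ge\Gamma_0=N+2k^2+1$. We will express its majority vote as a Horn expression and then show that this expression is small.

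**The Hypothesis:** A diagram $J=(U,A)$ in $\mathcal D$ is *critical* if it is rejected and its immediate parts are accepted. For such $J$, let $rule(J)$ consist of the clauses $A\to b$, with $b\notin A$ an atom over $U$, that hold in every accepted diagram.

**Lemma 4.1** *Let $J=(U,A)$ and $J'$ be critical.*

1. *$J$ has at most $k$ terms and $v$ variables, and $U=terms(A)$.*
2. *$rule(J)$ is nonempty.*
3. *Every violation of a clause of $rule(J')$ in $J$ is tight.*

**Proof:** There are at most $2k^2$ immediate parts of $J$. By $(*)$, $J$ is minimal for some member of $V$, and (1) follows from Lemma 2.2(3).

If $rule(J)$ is empty, choose for each atom $b\notin A$ over $U$ an accepted diagram $J_b$ violating $A\to b$. By $(*)$, some $T'$ is violated by $J$ and satisfied by all the $J_b$. This contradicts Lemma 2.2(5).

For (3), a violation that is not tight would survive in an immediate part, and these parts are accepted. ■

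Order the critical diagrams by decreasing number of terms, and among those with equally many terms by increasing number of true atoms. Go through them in this order, keeping a diagram if it satisfies the rules of all those kept before it. Let $\mathcal B$ be the set of diagrams kept, and put
$$H_V=\bigwedge_{J\in\mathcal B}rule(J).$$
By Lemma 4.1(1), $H_V\in\mathcal H(\mathcal S)$. This construction is an analogue of the propositional basis of [GD86].

**Lemma 4.2** *A diagram in $\mathcal D$ satisfies $H_V$ if and only if it is accepted. Moreover, for distinct $J,J'\in\mathcal B$:*

1. *$J\models rule(J')$.*
2. *If a part $W$ of $J\times J'$ violates $H_V$, then there is a homomorphism $h$ from $J$ to $J'$ with all pairs $(u,uh)$ in $W$, or one from $J'$ to $J$ with all pairs $(uh,u)$ in $W$.*

**Proof:** Accepted diagrams satisfy all rules. A rejected diagram has a critical part. This part violates its own rule if it was kept, and an earlier rule if it was not. Lemma 2.2(2) then gives the first assertion.

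Let $J=(U,A)$ and $J''=(U'',A'')$ be critical, with $J''$ not earlier than $J$. Suppose $\gamma$ violates a clause of $rule(J'')$ in $J$. Then $\gamma$ is a homomorphism from $J''$ to $J$, and by tightness it is onto the objects and entries. Since $|U''|\le|U|$, it is bijective. The order now gives $|A''|\ge|A|$, so $\gamma$ is an isomorphism.

This proves (1) when $J'$ is later than $J$. When $J'$ is earlier, (1) holds by construction.

For (2), let $(\gamma,\eta)$ be a violation in $W$. It projects to a violation in one factor, say $\gamma$ in $J$. By (1) the clause belongs to $rule(J)$, so $\gamma$ is an automorphism of $J$. The assignment $\eta$ satisfies the antecedent in $J'$, so it is a homomorphism from $J$ to $J'$. Take $h$ to be $\gamma^{-1}$ followed by $\eta$. ■

**Colouring the Terms:** We now find parts of products that contain no such homomorphism. Name the variables of each $J=(U,A)\in\mathcal B$ from $x_1,\dots,x_v$. Fix one clause $A\to b$ of $rule(J)$, and let $Y$ be the set of variables of $b$.

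A *$Y$-atom* of $J$ is an atom over $U$, true or false, whose variables all lie in $Y$. Its *gap* is the set of variables of $Y$ that do not occur in it. Put
$$\lambda=\lceil r\log(k+1)\rceil,\qquad z=\min\{v,2\lambda^3\}.$$
A gap is determined by a set of at most $r$ terms, so there are at most $2^\lambda$ gaps. For $Z\subseteq Y$, let $\nu_J(Z)$ be the number of distinct gaps contained in $Z$. It is at least 1, since $b$ has the empty gap. Call $Z$ *stable* if
$$\nu_J(Z\cup\Lambda)<2\nu_J(Z)\quad\text{for every nonempty gap }\Lambda\text{ disjoint from }Z.$$

**Lemma 4.3** *There are disjoint sets $X_1,\dots,X_\lambda\subseteq Y$ and stable sets $Z_i\supseteq X_i$ with $|Z_i\setminus X_i|\le z$.*

**Proof:** Place each variable of $Y$ in a uniformly random $X_i$. A gap with at least $2\lambda^2$ elements misses a given $X_i$ with probability at most $e^{-2\lambda}$. Since $\lambda2^\lambda e^{-2\lambda}<1$, we can choose the sets so that each meets all these gaps.

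Start with $Z_i=X_i$. While $Z_i$ is not stable, add to it a gap that witnesses this. Such a gap misses $X_i$, so it has fewer than $2\lambda^2$ elements. Each step at least doubles $\nu_J(Z_i)$, so there are at most $\lambda$ steps. Finally, $|Z_i|\le v$. ■

Fix these sets for every $J\in\mathcal B$. The *profile* of $(J,i)$ consists of $Y$, $X_i$, $Z_i$, the number $\nu_J(Z_i)$, and the number of true $Y$-atoms of $J$. With respect to this profile, the *colour* of a term $u$ is $u$ itself if $u\in Z_i$, is $0$ if $u\in Y\setminus Z_i$, and is $\infty$ otherwise.

If $J\ne J'$ and $(J,i),(J',i')$ have the same profile, their *coloured product* is obtained from $J\times J'$ by deleting the pairs whose coordinates differ in colour. It belongs to $\mathcal D$.

**Lemma 4.4** *Every coloured product is accepted.*

**Proof:** Write $Z$ for the common stable set. If the coloured product is rejected then, by Lemma 4.2 and symmetry, we may assume that there is a colour preserving homomorphism $h$ from $J$ to $J'$. It fixes each variable of $Z$ and maps $Y\setminus Z$ into itself. It therefore maps $Y$-atoms to $Y$-atoms. Let $b$ be the consequent fixed for $J$. The gap of $bh$ in $J'$ is $\Lambda=Y\setminus Yh$, which is disjoint from $Z$.

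Suppose $\Lambda$ is empty. Then $h$ permutes $Y$ and is injective on $Y$-atoms. It maps true atoms to true atoms. It also maps the false atom $b$ to a true atom, because $J'\models rule(J)$. So $J'$ has more true $Y$-atoms than $J$, contrary to the equality of the profiles.

Suppose $\Lambda$ is nonempty. Let $\beta$ be a $Y$-atom of $J$ whose gap $\Lambda_0$ is contained in $Z$. All of $Y\setminus Z$ occurs in $\beta$, so the gap of $\beta h$ is exactly $\Lambda_0\cup\Lambda$. This gives $\nu_J(Z)$ distinct gaps of $J'$ that are contained in $Z\cup\Lambda$ but not in $Z$. Hence
$$\nu_{J'}(Z\cup\Lambda)\ge\nu_{J'}(Z)+\nu_J(Z)=2\nu_{J'}(Z),$$
which contradicts stability. ■

Put
$$K=mN2^\lambda\big(16(z+2)\big)^v,\qquad\Gamma_1=\Gamma_0+\big(\lambda(K+1)\big)^2.$$

**Lemma 4.5** *If $V$ is $\Gamma_1$-settled then $|\mathcal B|\le K$.*

**Proof:** Otherwise take $K+1$ members of $\mathcal B$, together with all their coloured products. These are at most $\Gamma_1$ diagrams. By $(*)$ and Lemma 4.4, some $T'\in V$ is violated by each of the members and satisfied by each of the coloured products.

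For each member $J$ choose a violation $\theta$ of a clause $C\in T'$. Since the sets $X_i$ are disjoint, we can choose $i$ so that $\theta$ sends at most $v/\lambda$ variables of $C$ into $X_i$. The *type* of $J$ consists of $C$, the profile of $(J,i)$, and the colour of $x\theta$ for each variable $x$ of $C$.

There are at most $m$ clauses and $4^v2^\lambda N$ profiles, the factor $4^v$ counting the chains $X_i\subseteq Z_i\subseteq Y$. Given these, the colours are specified by

- the set of variables sent into $X_i$, in at most $2^v$ ways;
- their colours, in at most $v^{v/\lambda}\le2^v$ ways;
- the colours of the other variables, in at most $(z+2)^v$ ways.

So there are at most $K$ types, and two of the members $J,J'$ have the same type.

Their violations $\theta,\theta'$ combine to a violation of $C$ in $J\times J'$. For every $u\in terms(C)$, the terms $u\theta$ and $u\theta'$ have the same colour. For variables this is part of the type, and for other terms both colours are $\infty$. The violation therefore lies in the coloured product, which satisfies $T'$. This is a contradiction. ■

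**The Second Algorithm:** Fix $\Gamma\ge\Gamma_0$, start with $V=\mathcal T$, and repeat the following steps.

1. While $V$ is not $\Gamma$-settled, ask a membership query on a diagram that witnesses this, and remove the members of $V$ that disagree with the answer.
2. Ask an equivalence query on $H_V$, and stop if the answer is "yes".
3. From the counter example find $J\in\mathcal D$ on which $T$ and $H_V$ disagree. Remove the members of $V$ that agree with $H_V$ on $J$.

For a negative counter example, step 3 uses Lemma 3.1, whose output satisfies $H_V$ by Lemma 2.2(2). For a positive counter example $I$, take a violation $\theta$ of a clause $A\to b$ of $H_V$ in $I$. Let $J$ be the diagram on $terms(A)$ whose true atoms are those true in $I$ under $\theta$. It violates $A\to b$, and it satisfies $T$ because $\theta$ is a strong homomorphism.

**Theorem 4.6** *Let $\Phi=(2+\min\{v,r\log k\})^v$. Given $m,k,v$, the second algorithm learns $\mathcal H(\mathcal S)$ from interpretations with*
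$$O\big(m\,(|P|k^r+kr\log(k|\mathcal S|))\big)$$
*equivalence queries. Its hypotheses are in $\mathcal H(\mathcal S)$ and have at most $k$ terms and $v$ variables per clause.*

- *With $\Gamma=\Gamma_1$, the total size of all queries is polynomial in $m$, $|\mathcal S|$, $(k+n)^r$ and $\Phi$.*
- *With $\Gamma=\Gamma_0$, the total number of queries is polynomial in $m$, $|\mathcal S|$, $k^r$ and $n$.*

**Proof:** The target is never removed from $V$. By Lemma 4.2, step 3 removes the majority of $V$. So there are at most $\log|\mathcal T|+1$ equivalence queries, each followed by at most one use of Lemma 3.1. Each query in step 1 removes at least a fraction $1/\Gamma$ of $V$. So there are at most $\Gamma\log|\mathcal T|$ of these, each on at most $k^2+1$ objects.

For $\Gamma=\Gamma_1$, Lemma 4.5 bounds each hypothesis by $KN$ clauses. Since $\lambda\le2r\log k+1$, both $K$ and $\Gamma_1$ are polynomial in $m$, $|P|$, $k^r$ and $\Phi$. ■

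## 5 Learning from Entailment

Here the examples are range restricted clauses [FP93, Kha98]. A membership query asks whether $T\models C$, and a counter example is a clause implied by exactly one of $T$ and $H$. The parameter $n$ now bounds the number of terms in a counter example. The translation below uses forward chaining, as in [Kha98]: while some clause has a violation, make its consequent true.

**Lemma 5.1** *Whether a diagram with at most $d\ge1$ terms satisfies $T$ can be decided with $|P|d^r$ entailment queries. From a counter example clause for $H\in\mathcal H(\mathcal S)$, one can find with $|P|n^r$ entailment queries a diagram with at most $n$ terms that satisfies exactly one of $T$ and $H$.*

**Proof:** By Lemma 2.2(1) and (5), $(U,A)\not\models T$ if and only if $T\models A\to b$ for some atom $b\notin A$ over $terms(A)$.

Let $C$ be a counter example, and put $U=terms(C)$ and $A=ant(C)$. Let $E$ be the one of $T,H$ that does not imply $C$. Forward chaining with $E$ in $(U,A)$ gives a diagram $(U,A')\models E$. An atom $b$ over $U$ belongs to $A'$ if and only if $E\models A\to b$, because the chaining is sound and the completion of $(U,A')$ is a model of $E$. We can thus find $A'$ by queries if $E=T$, and by computation if $E=H$. The diagram violates $C$, and hence violates the other expression. ■

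Both algorithms work unchanged on counter examples that are diagrams. The procedure of Lemma 3.1 then stops after its first minimisation, so all membership queries concern diagrams. Forward chaining with $H$ takes time polynomial in the size of $H$ and $n^{v+r}$. We obtain:

**Corollary 5.2** *Theorems 3.4 and 4.6 also hold for learning from entailment.*

## 6 A Lower Bound

We use the signature $\mathcal S_0$ with a constant $0$, a unary function symbol $s$, a binary function symbol $pair$, a unary predicate $dom$, a binary predicate $out$, and ternary predicates $link,bit_0,bit_1$.

As in the lower bound of [KLOW18] for description logics, each target combines a known expression with a hidden clause. All our targets imply one very large expression $T^*$. We show that small queries can neither express $T^*$ nor distinguish it from a random target.

Let $v$ be sufficiently large and $(\log v)^5\le\log k\le v$. Put
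$$\mu=\lceil\log v\rceil,\qquad p=8\mu,\qquad d=\lfloor v/(4p)\rfloor,$$
and choose a prime $q$ between $(\log k)/(32\mu^2)$ and $(\log k)/(16\mu^2)$. Then
$$q\ge\sqrt{\log k}\ge64\mu^2,\qquad pq\le v/2,\qquad pd\ge v/5,\qquad v^{pq}\le\sqrt k.$$

A *point* is an element of $\mathbb F_q^\mu$, and a *line* is a line parallel to a coordinate axis. Let $\Pi$ be the set of multilinear functions from points to $\mathbb F_q$. These are the functions that are affine on every line, and $|\Pi|=q^{2^\mu}\ge q^v$.

A *condition* $\rho$ is a set of at most $p+3$ pairs $(j,a)$, with $j$ a point and $a\in\mathbb F_q$. A function $\pi$ *meets* $\rho$ if $\pi(j)=a$ for all these pairs. We write $(j,a)$ also for a singleton, and $\rho+(j,a)$ for a union. The number $\kappa$ of conditions is at most $v^{(\mu+1)(p+3)}$, so $\kappa^2\le v^{pq}$. Name the conditions by the *numerals* $0,s(0),\dots,s^{\kappa-1}(0)$. Within atoms a condition stands for its numeral, and $1$ stands for $s(0)$.

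A *list* is a term $pair(u_1,pair(u_2,\dots pair(u_{pq},0)\dots))$ in which the $u_l$ are variables. Index its positions by the pairs $(i,a)$ with $1\le i\le p$ and $a\in\mathbb F_q$. Let $\bar y$ be the list with the variable $y_{i,a}$ in position $(i,a)$.

**The Known Clauses:** Informally, $out(x,\rho)$ says that the function held by $x$ does not meet $\rho$, and $link(x,\rho,x')$ says that $x'$ is a copy of $x$ under the assumption $\rho$. The expression $T_0$ has the clauses below, for all conditions, points and values and for $\beta\in\{0,1\}$. In (c) and (d) we require $|\rho|\le p+2$. Each antecedent also includes $dom(u)$ for every argument $u$ of the consequent, so the clauses are range restricted.

- (a) $\to out(x,\rho)$, if no member of $\Pi$ meets $\rho$.
- (b) $out(x,\rho)\to out(x,\rho')$, if $\rho\subseteq\rho'$.
- (c) $\bigwedge_a out(x,\rho+(j,a))\to out(x,\rho)$.
- (d) $link(x,\rho,x')\wedge out(x,\rho+(j,a))\to out(x',(j,a))$.
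- (e) $link(x,\rho,x')\wedge out(x',\emptyset)\to out(x,\rho)$.
- (f) $out(x,\rho)\wedge out(x',\emptyset)\to link(x,\rho,x')$.
- (g) $\bigwedge_{(j,a)\in\rho,\ a'\ne a}out(x,(j,a'))\to link(x,\rho,x)$.
- (h) $bit_0(x,\rho,x')\wedge bit_1(x,\rho,x')\to out(x,\rho)$.
- (i) $out(x,\rho)\to bit_\beta(x,\rho,x')$, and $\to bit_\beta(x,\rho,\beta)$.
- (j) $\to out(u,\emptyset)$, for every list $u$ over the $y$ variables that repeats a variable.

**The Hidden Clause:** A *secret* $\sigma$ consists of $d$ blocks. Block $e$ has points $j_{e,1},\dots,j_{e,p}$ and a table $\tau_e:\mathbb F_q^p\to\{0,1\}$. In a random secret, all points and table values are uniform and independent.

Take new variables $w_{e,i}$ and $t_e$. For $\alpha\in\mathbb F_q^p$ let $\rho_{e,\alpha}=\{(j_{e,i},\alpha_i):1\le i\le p\}$, and let $u_{e,\alpha}$ be the list obtained from $\bar y$ by replacing $y_{i,\alpha_i}$ with $w_{e,i}$ for every $i$. Let $G$ be the conjunction of $dom(u)$ over all numerals and all lists over the $y$ variables. Let $G^+$ be the same conjunction with lists over both the $y$ and the $w$ variables. Define
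$$C_\sigma:\quad G^+\wedge\bigwedge_{e,\alpha}\Big(link(\bar y,\rho_{e,\alpha},u_{e,\alpha})\wedge bit_{\tau_e(\alpha)}(\bar y,\rho_{e,\alpha},t_e)\Big)\to out(\bar y,\emptyset).$$
The target is $T_\sigma=T_0\wedge C_\sigma$. Its clauses have at most $pq+pd+d\le v$ variables. The number of clauses and the number of terms per clause are $O(\kappa^2+v^{pq})=O(\sqrt k)$, and so at most $k$.

For $\pi\in\Pi$ define
$$D_\pi:\quad G\wedge\bigwedge_{j,\ a\ne\pi(j)}out(\bar y,(j,a))\to out(\bar y,\emptyset),$$
and let $T^*=T_0\wedge\bigwedge_\pi D_\pi$.

**Lemma 6.1** *$T_\sigma\models T^*$ for every $\sigma$.*

**Proof:** Assume the antecedent of $D_\pi$. Put $\alpha^e=(\pi(j_{e,1}),\dots,\pi(j_{e,p}))$. In $C_\sigma$ substitute $y_{i,\alpha^e_i}$ for $w_{e,i}$ and $\tau_e(\alpha^e)$ for $t_e$. Then $G^+$ becomes $G$, which also supplies every $dom$ atom needed below.

For $\alpha=\alpha^e$, the list $u_{e,\alpha}$ becomes $\bar y$, and the required atoms follow from (g) and (i). For $\alpha\ne\alpha^e$, clause (b) gives $out(\bar y,\rho_{e,\alpha})$. In this case $u_{e,\alpha}$ acquires a repeated variable, so the required atoms follow from (j), (f) and (i). Now $C_\sigma$ gives $out(\bar y,\emptyset)$. ■

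**Lemma 6.2** *For each $\pi\in\Pi$ there is an interpretation $I_\pi$ with at most $k$ objects that violates $D_\pi$ and satisfies all other clauses of $T^*$.*

**Proof:** The objects are the numerals, the subterms of $\bar y$, and $*$. An application has the corresponding term as its value if that term is an object, and has value $*$ otherwise. The predicates are defined as follows.

- $dom$ holds everywhere.
- $out(c,o)$ is false exactly when $c=\bar y$ and $o$ names a condition that $\pi$ meets.
- $link(c,o,c')$ holds exactly when $out(c,o)$ and $out(c',\emptyset)$ have the same truth value.
- $bit_\beta(c,o,c')$ holds exactly when $out(c,o)$ holds or $c'=\beta$.

Clauses (a)–(c), (e), (f), (h) and (i) follow directly. If the consequent of (d) is false and its $link$ atom is true, then $x=x'=\bar y$ and $\pi$ meets $\rho+(j,a)$, so the antecedent fails. In (g), either $x\ne\bar y$ and both $out(x,\rho)$ and $out(x,\emptyset)$ are true, or $x=\bar y$ and the antecedent makes both false. Clause (j) holds because a list with a repetition cannot evaluate to $\bar y$.

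The identity assignment violates $D_\pi$. A violation of $D_{\pi'}$ must give $\bar y$ the value $\bar y$, and its antecedent then forces $\pi'=\pi$. ■

**Lemma 6.3** *If $I\models T^*$ has at most $M$ objects, then for a random secret*
$$\Pr[I\not\models C_\sigma]\le Mq^{-v/20}+M^22^{-v^2}.$$

**Proof:** We may assume that $dom$ holds of all numerals. Fix an object $c$ with $dom(c)$ true and $out(c,\emptyset)$ false. It suffices to bound by $q^{-v/20}+M2^{-v^2}$ the probability of a violation in which $\bar y$ has the value $c$.

Call $\rho$ *open* if $out(c,\rho)$ is false. By (a)–(c), an open condition is met by some member of $\Pi$, its subsets are open, and if its size is at most $p+2$ it has an open extension at every point. For open $\rho$ of size at most $p$, call a point $j$ *ambiguous* if $\rho+(j,a)$ is open for at least two values $a$. Call $\rho$ *decided* if it has no ambiguous point.

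If $\rho$ is decided, the unique values define a function on points. On any three points this function agrees with a member of $\Pi$. It is therefore affine on every line, and belongs to $\Pi$.

If $\rho$ is not decided, at least a fraction $1-\mu/q$ of the points are ambiguous. To see this, suppose a line has two unambiguous points. An open extension of $\rho$ at a third point of the line extends further to these two points, so its value is forced by affinity. Hence each line has either no ambiguous points or at least $q-1$ of them. By induction on the dimension, a nonempty set with this property has at least $(q-1)^\mu$ points.

Call block $e$ *decisive* if some $\rho_{e,\alpha}$ is open and decided. Call it *wide* if $\rho_{e,\alpha}$ is open for at least $v^2$ values of $\alpha$. Both properties depend only on the points of the block. We treat three cases.

*Some block is decisive.* Then there is no violation at $c$. For suppose there is one. Let $\rho=\rho_{e,\alpha}$ be open and decided, with function $\pi$, and let $c'$ be the value of $u_{e,\alpha}$. By (d), $out(c',(j,a))$ holds whenever $a\ne\pi(j)$. Apply $D_\pi$ to the entries of $u_{e,\alpha}$, whose $dom$ atoms are supplied by $G^+$. This gives $out(c',\emptyset)$. Now (e) gives $out(c,\rho)$, although $\rho$ is open.

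*Some block is wide.* Fix the points and one wide block $e$. By (h), for each value of $t_e$ and each open $\rho_{e,\alpha}$, at most one of the two $bit$ atoms holds. Over the choice of $\tau_e$, a violation at $c$ thus has probability at most $M2^{-v^2}$.

*No block is decisive or wide.* We bound the probability of this case. Reveal the points of one block in order. Let $O_i$ be the set of sequences of values for its first $i$ points that give an open condition. Then $|O_0|=1$ and $|O_i|\ge|O_{i-1}|$. Open extensions of a decided condition, up to size $p$, are decided. So the block is decisive as soon as some $O_i$ has a decided member.

Call step $i$ *slow* if $O_{i-1}$ has no decided member and $|O_i|<\frac32|O_{i-1}|$. In a slow step, the new point is unambiguous for more than half of $O_{i-1}$. By Markov's inequality, a step is slow with probability at most $2\mu/q$, whatever the earlier points were. Since $(3/2)^{p/2}\ge v^2$, a block that is neither decisive nor wide has at least $p/2$ slow steps. This has probability at most
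$$2^p(2\mu/q)^{p/2}=(8\mu/q)^{p/2}\le q^{-p/4}.$$
The blocks are independent, so the third case has probability at most $q^{-pd/4}\le q^{-v/20}$. ■

**Lemma 6.4** *Let $E$ be a universally quantified clause with $l$ terms, not necessarily Horn and possibly using equality. Either some model of $T^*$ with at most $l+1$ objects falsifies $E$, or $T^*\models E$ and at most $l$ of the interpretations $I_\pi$ falsify $E$.*

**Proof:** Take the least equivalence relation on $terms(E)$ that contains the equations occurring negated in $E$ and identifies applications of one symbol to equivalent arguments. Its classes are the objects of a partial interpretation $J_0$. The entries are given by the terms of $E$, and the true atoms are those occurring negated in $E$.

Forward chaining with $T^*$ turns $J_0$ into $J\models T^*$. A step using some $D_\pi$ makes $out(c,\emptyset)$ true for an object $c$, so at most $l$ of the $D_\pi$ are used.

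Assign each variable to its class. In the completion of $J$, all negative literals of $E$ are then false. If the positive literals are false too, the first alternative holds.

Otherwise some positive literal is true in $J$. Let $I$ satisfy $T_0$ and the clauses $D_\pi$ that were used. An assignment that falsifies the negative literals of $E$ in $I$ induces a homomorphism from $J_0$ to $I$. It remains a homomorphism after each chaining step, so it makes that positive literal true. Hence $I\models E$, and Lemma 6.2 gives the second alternative. ■

For the lower bound it is enough to measure an interpretation by its number of objects, and an expression by the sum of the numbers of terms in its clauses.

**Theorem 6.5** *Let $v$ be sufficiently large, $(\log v)^5\le\log k\le v$, and $Q=(\log k)^{v/100}$. Consider a learner, possibly randomised, that makes at most $Q$ queries, each of size at most $Q$. There is a target in $\mathcal H(\mathcal S_0)$ with at most $k$ clauses, each with at most $k$ terms and $v$ variables, on which it fails with probability at least $1/2$ against a suitable oracle.*

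*This holds for learning from interpretations with arbitrary conjunctions of universal clauses with equality as hypotheses, and for learning from entailment with hypotheses in $\mathcal H(\mathcal S_0)$.*

**Proof:** We describe answers that do not depend on $\sigma$. Membership queries are answered according to $T^*$. Consider an equivalence query $H$. If some clause of $H$ has a countermodel as in Lemma 6.4, return that model, or in the entailment setting that clause. Otherwise at most $Q<|\Pi|$ of the $I_\pi$ falsify $H$. Return an $I_\pi$ that satisfies $H$, or in the entailment setting the clause $D_\pi$.

By Lemmas 6.1, 6.2 and 6.4, each answer is either correct for all $T_\sigma$, or correct provided that one particular model of $T^*$, with at most $Q+1$ objects, satisfies $C_\sigma$. Fix the random choices of the learner, so that the queries and these answers are fixed. Since $Q\le q^{v/50}$, Lemma 6.3 shows that for a random secret some answer is incorrect with probability at most
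$$Q\Big((Q+1)q^{-v/20}+(Q+1)^22^{-v^2}\Big)<\tfrac12.$$

Let the oracle for $T_\sigma$ give these answers whenever they are correct. None of the equivalence answers is "yes". Averaging over the random choices of the learner gives the required secret. ■

These counter examples have at most $\max\{k,l+1\}$ objects or terms, where $l$ is the largest number of terms in a clause of the hypothesis. So if hypothesis clauses have $k^{O(1)}$ terms, as in both our algorithms, then $n=k^{O(1)}$. Taking $k=2^v$ shows that no such learner has total query size $v^{o(v)}$ times a polynomial in $m,k,n$. For learners with larger clauses the bound $Q$ still holds, but we do not claim that it is large relative to $n$.

## 7 Discussion

At fixed arity, the number of variables need not enter the degree of the polynomial that bounds the size of the queries. It contributes a separate factor, which is $(\log k)^{\Theta(v)}$ in the range of Theorem 6.5 and is never more than $v^{O(v)}$. In the upper bound the logarithm comes from the doubling in Lemma 4.3, which resembles Knill's argument that union-closed families have hitting sets of logarithmic size [Kni94]. The lower bound has to involve the size of queries, since the second part of Theorem 4.6 makes their number polynomial.

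Two questions remain. The lower bound needs $k$ to be quasi-polynomial in $v$, so the exact complexity for smaller $k$ is not determined here. Also, the second algorithm searches through all candidate expressions, while the first has $v$ in the exponent of $k+n$. We do not know whether the bound of Theorem 4.6 can be achieved for running time as well.
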